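\documentclass[notitlepage,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\numberwithin{equation}{section}

\begin{document}

\title{When can the curse of dimensionality be broken in conditional moment inequalities for discrete choice models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete choice models in which the signs of linear indices confine the conditional choice probabilities to one of finitely many polytopes with a common point. The difficulty of testing a parameter value, against alternatives in the model that are separated by their mean violation of the inequalities, is determined by how these polytopes intersect. There are exactly three cases. If the polytopes meet in faces, violations of order $\sqrt{q/n}$ are detectable without smoothness, where $q$ is the number of parameters. Otherwise, with $d$ continuous covariates and choice probabilities in a sufficiently large H\"older ball of order $s$, the minimax rate is either $n^{-2s/(4s+d)}$ or $n^{-s/(2s+d)}$, up to logarithms. Conditioning on a few indices preserves the identified set in the first two cases and can fail to do so in the third. Binary choice under quantile independence belongs to the first case. Binary choice with an interval regressor and fixed effects multinomial choice with at least three alternatives belong to the third, apart from degenerate cases. We also give a face criterion for convex restrictions that vary continuously with the indices.

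\medskip
\noindent\textbf{Keywords:} \textit{partial identification, conditional moment inequalities, discrete choice, minimax testing, curse of dimensionality}

\noindent\textbf{JEL codes:} C12, C14, C25.
\end{abstract}

\section{Introduction}

The identified set of a semiparametric discrete choice model is usually described by inequalities on choice probabilities conditional on all covariates. General methods for such inequalities, including those of Andrews and Shi (2013) and Chernozhukov, Lee and Rosen (2013), lose power as the number $d$ of continuous covariates grows. Chen and Lee (2019) observed that the structure of the model can be used against this problem. In the binary choice model under median independence, their result says that $b$ is in the identified set if and only if
\begin{equation}\label{CL}
X'b\,[P(Y=1|X'b,X'\gamma)-0.5]\ge0\quad\text{almost surely for all parameter values }\gamma .
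\end{equation}
They obtained similar characterizations for other sign restrictions and reported power gains in simulations.

Two questions remain. Which models admit such a reduction? And when does a reduction of the conditioning variables deliver power that is free of the curse of dimensionality? The estimator of Manski and Tamer (2002) for binary choice with an interval regressor, for instance, uses a full nonparametric first stage. One would like to know whether a better method could avoid its cost.

We answer these questions for models in which the signs of $m$ linear indices select a polytope that must contain the vector of choice probabilities, and in which the polytopes share a point. Let $A$ be the polytope prescribed by the value under test, and let $B$ be the polytope prescribed at the same covariates by another parameter value. The intersection $A\cap B$ may be a face of $B$. It may be a section of $B$ by an affine subspace without being a face. Or it may be neither. Theorems \ref{T1}--\ref{T3} show that the least favorable of these configurations that occurs on a set of covariates of positive measure determines the following.

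\begin{center}
\begin{tabular}{llll}
\hline\hline
Type & $A\cap B$ & Indices that suffice & Minimax separation rate\\
\hline
I & a face of $B$ & $2m$ & at most of order $\sqrt{q/n}$\\
II & another section of $B$ & $2m+1$ & $n^{-2s/(4s+d)}$, up to logarithms\\
III & neither & not even $d-1$ & $n^{-s/(2s+d)}$, up to logarithms\\
\hline
\end{tabular}
\end{center}

Here $n$ is the sample size and $q$ is the dimension of the parameter. Separation is measured by the mean violation of the inequalities, and the alternatives satisfy the model at some other parameter value. The last two rates refer to covariate densities bounded above and below and to a sufficiently large H\"older ball of order $s$. The first requires neither restriction.

In this class, therefore, the curse can be broken if and only if the face condition holds. The condition covers the discrete choice examples of Chen and Lee (2019). It fails in the interval regressor model and in the panel multinomial choice model of Pakes and Porter (2024), where testing is, up to logarithms, as hard as estimating a $d$ dimensional regression. Type II shows that an exact index characterization of the identified set need not break the curse.

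The closest work on the positive side is that of Rosen and Ura (2025). For binary choice they use the signs of two indices as instruments, and obtain a finite sample test together with a power bound. Theorem \ref{T2} extends this idea to type I. Kaido and Zhang (2025) give finite sample valid tests for incomplete models but do not study separation rates. Armstrong (2015) and Chetverikov (2018) study the power of general purpose supremum tests. Each of our two nonparametric exponents is familiar from a particular problem. The first arises in testing an equality (Ingster, 1993; Guerre and Lavergne, 2002) and the second in testing positivity (Juditsky and Nemirovski, 2002), and our lower bounds adapt the priors used there. Wei, Wainwright and Guntuboyina (2019) relate testing radii to the geometry of nested cones in a Gaussian model. What is new here, to our knowledge, is the classification: the face condition is necessary as well as sufficient, only two exponents can occur when it fails, and the polytopes tell us which one does.

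Section \ref{S2} explains the idea with two binary choice models. Section \ref{S3} gives the general framework, the identification result and examples. Section \ref{S4} constructs a confidence set, and Section \ref{S5} states the main theorem on minimax rates. Section \ref{S6} treats restrictions that vary continuously with the indices, and Section \ref{S7} concludes. Proofs are in Appendix \ref{App}.

\section{Conditional moment inequalities for two binary choice models}\label{S2}

Let $\pi(x)$ be the probability of choosing alternative 1 given $X=x$. If the error has conditional $\tau$ quantile zero, where $0<\tau<1$, then $\pi(x)\in[\tau,1]$ where the index is nonnegative and $\pi(x)\in[0,\tau]$ where it is nonpositive. Consider the covariates at which a candidate value $b$ prescribes $A=[\tau,1]$ and the true value $\beta$ prescribes $B=[0,\tau]$. An average of points of $B$ lies in $A$ only if almost all of them equal $\tau$. Averaging over this region therefore cannot conceal a violation. This is the reason that \eqref{CL} works.

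Now suppose that the index is $b_0+W'b_1+b_2V$ and that $V$ is only known to lie in an observed interval $[V_0,V_1]$, as in Manski and Tamer (2002). Let $X=(W,V_0,V_1-V_0)$, let $b$ be unrestricted, and let $G(x,b)\in\R^2$ collect the values of the index at the two endpoints. The restrictions become
\begin{equation}\label{MT}
\pi(x)\ge\tau\ \text{ if }G(x,b)\ge0,\qquad \pi(x)\le\tau\ \text{ if }G(x,b)\le0,
\end{equation}
where vector inequalities are componentwise. If the two endpoints have opposite signs under $\beta$, then $B=[0,1]$. Values of $\pi$ outside $A=[\tau,1]$ can now be offset by values inside it, so a test has to locate the violation among the $d$ covariates.

A third configuration appears at $b=0$ in \eqref{MT}, where $A=\{\tau\}$ and $B=[0,1]$. Violations can again cancel in an average, but they cannot cancel in a second moment. These three pairs of intervals turn out to represent everything that can happen with polytopes of any dimension.

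\section{General results for a class of semiparametric models under polyhedral restrictions}\label{S3}

Let the outcome take $K$ values, coded from now on as the unit vectors of $\R^K$. Then $p(x)\equiv E(Y|X=x)$ belongs to the probability simplex $\Delta\subset\R^K$. The covariates take values in $\cX\equiv(0,1)^d$, and the parameter space is a Borel set $\Gamma\subset\R^q$. We write $|\cdot|$ and $\dist$ for the Euclidean norm and distance. At the value $b$, the model requires that $p(X)\in M(X,b)$ almost surely.

\begin{assumption}\label{A1}
The set $M(x,b)$ is a known nonempty compact convex subset of $\Delta$. It depends on $(x,b)$ only through an index vector $G(x,b)\in\R^m$, which is affine in $x$ for each $b$ and affine in $b$ for each $x$.
\end{assumption}

\begin{assumption}\label{A2}
(i) $M(x,b)=M_{J(x,b)}$, where $J(x,b)\equiv\sgn G(x,b)\in\{-1,0,1\}^m$ and each $M_j$ is a polytope. (ii) Some $p^*\in\Delta$ belongs to every $M_j$.
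\end{assumption}

Part (ii) says that some vector of choice probabilities is uninformative about the parameter, as $\pi=\tau$ is in Section \ref{S2}. Mbakop (2023) shows that polytopes arise in a wide range of panel choice models. Throughout, a model is identified with its weak inequalities.

Let $\cP(b)$ be the set of distributions of $(Y,X)$ that satisfy the restriction at $b$, and let $\cP\equiv\bigcup_{\beta\in\Gamma}\cP(\beta)$. Define the mean violation and the identified set by
\[
D_b(P)\equiv E_P\dist\big(p(X),M(X,b)\big),\qquad \Theta(P)\equiv\{b\in\Gamma:D_b(P)=0\}.
\]
Up to factors that depend only on $K$, $D_b(P)$ is the total variation distance from $P$ to the members of $\cP(b)$ with the same covariate distribution.

A convex subset $F$ of a convex set $B$ is a \emph{face} of $B$ if it contains every segment in $B$ whose relative interior it meets. We write $\aff F$ for the affine hull of $F$. Every face satisfies $F=B\cap\aff F$.

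\begin{definition}\label{D1}
Let $A$ and $B$ be polytopes in $\Delta$ with $F\equiv A\cap B\neq\emptyset$. The ordered pair $(A,B)$ is of type I if $F$ is a face of $B$, of type II if $F$ is not a face of $B$ but $F=B\cap\aff F$, and of type III otherwise.

The pair $(M_j,M_k)$ is attainable at $b$ if, for some $\gamma\in\Gamma$, the set
\[
S_{jk}(b,\gamma)\equiv\{x\in\cX:J(x,b)=j,\ J(x,\gamma)=k\}
\]
has positive Lebesgue measure. The type of $b$ is the highest type of a pair attainable at $b$.
\end{definition}

The following lemma converts this geometry into the inequalities used in the proofs.

\begin{lemma}\label{L1}
(i) If $(A,B)$ is of type I or II, there are a vector $\ell\in\R^K$ and a $K\times K$ matrix $R$ such that
\begin{align}
\ell'p+|Rp|&\le0\quad\text{for }p\in A,\label{certA}\\
\ell'p\ge0\ \text{ and }\ |Rp|&\ge\dist(p,A)\quad\text{for }p\in B.\label{certB}
\end{align}
In type I they can be chosen so that also $\ell'p\ge\dist(p,A)$ for $p\in B$.

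(ii) If $(A,B)$ is of type II or III, there are $p_0\in A\cap B$, $\delta\in\R^K$ and $c>0$ such that
\begin{equation}\label{seg}
p_0+t\delta\in B\ \text{ for }|t|\le1,\qquad \dist(p_0+t\delta,A)\ge ct\ \text{ for }0\le t\le1.
\end{equation}
In type III they can be chosen so that also $p_0+t\delta\in A$ for $-1\le t\le0$.
\end{lemma}

Our first theorem concerns the number of indices needed for identification.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. In (i) and (ii), let $P\in\cP$ and let $X$ have a Lebesgue density.
\begin{enumerate}
\item[(i)] If $b$ is of type I, then $b\in\Theta(P)$ if and only if
\[
E\big(Y|G(X,b),G(X,\gamma)\big)\in M(X,b)\quad\text{almost surely for all }\gamma\in\Gamma.
\]
\item[(ii)] If $b$ is of type II, then $b\in\Theta(P)$ if and only if
\[
E\big(Y|G(X,b),G(X,\gamma),a'X\big)\in M(X,b)\quad\text{almost surely for all }(\gamma,a)\in\Gamma\times\R^d.
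\]
\item[(iii)] If $b$ is of type III, there is $P\in\cP$, with uniform $X$ and infinitely differentiable $p$, such that $b\notin\Theta(P)$ although
\[
E\big(Y|G(X,b),\Pi X\big)\in M(X,b)\quad\text{almost surely}
\]
for every matrix $\Pi$ with fewer than $d-m$ rows. In particular, the equivalence in (i) fails if $d>2m$.
\end{enumerate}
\end{theorem}

Part (ii) reduces the inequalities to an equality and then uses the projection argument of Bierens (1982); see also Lavergne and Patilea (2008).

\subsection*{Example 1: Sign restrictions}

Suppose that, for known vectors $H_1,\dots,H_m$, the model requires $H_r'p\ge0$ when $G_r\ge0$ and $H_r'p\le0$ when $G_r\le0$. Suppose also that $H_r'p^*=0$ for all $r$, for some $p^*\in\Delta$. This covers the binary, ordered, multinomial and panel choice examples of Chen and Lee (2019). We have
\[
M_j\cap M_k=\{p\in M_k:H_r'p=0\text{ whenever }j_r\ne k_r\}.
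\]
No function $H_r'p$ changes sign on $M_k$, so this set is a face. Every $b$ is of type I.

\subsection*{Example 2: Multinomial choice under a modal restriction}

Suppose only that each alternative with the largest index is a most likely choice. This is weaker than rank ordering and is not of the form in Example 1. Take $G$ to be the vector of pairwise index differences and $p^*$ to be uniform. If $y$ has the largest index under pattern $k$, then $p_y-p_z\ge0$ on $M_k$ for all $z$. Intersecting with $M_j$ sets $p_y-p_z=0$ for each $z$ that has the largest index under $j$. Every $b$ is again of type I.

\subsection*{Example 3: Binary choice with an interval regressor}

Consider \eqref{MT} with $b\ne0$. There is a covariate value, with $V_1-V_0$ small, at which both endpoint indices have the same strict sign. There is also a $\gamma$ whose endpoint indices have opposite signs at that value. Hence $([\tau,1],[0,1])$ or $([0,\tau],[0,1])$ is attainable, and $b$ is of type III.

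The value $b=0$ is of type II. Here even the equivalence in Theorem \ref{T1}(i) holds. Indeed, every index $a'X$ with a nonzero coefficient on $V_0$ is a function of some $G(X,\gamma)$. The conditions in (i) thus force the Fourier transform of the signed measure $(\pi-\tau)\,dP_X$ to vanish on a dense set, and hence everywhere. Theorem \ref{T3} will show that the curse is present nonetheless.

\subsection*{Example 4: Multinomial choice panel data with fixed effects}

Let there be two periods and $\bar y\ge3$ alternatives, with covariates $X_{yt}\in(0,1)^q$. Let $z_y$ be the change between periods in the conditional probability of choosing $y$, which is linear in $p$. The inequalities of Pakes and Porter (2024) rank the alternatives by $(X_{y2}-X_{y1})'b$ and require the sum of $z_y$ over each set of top ranked alternatives to be nonnegative. Assumption \ref{A2} holds with $p^*$ uniform.

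Suppose that $b$ and some $\gamma\in\Gamma$ are linearly independent. Then every pair of strict rankings is attainable. Let $A$ correspond to the ranking $(1,2,3,\dots,\bar y)$ and $B$ to $(2,1,3,\dots,\bar y)$. Every small $z$ with zero sum comes from a strictly positive $p$. A small positive multiple of $(1,1,0,\dots,0,-2)$ satisfies all the nontrivial inequalities of both polytopes strictly, so $\aff(A\cap B)=\aff\Delta$. A small positive multiple of $(-1,2,0,\dots,0,-1)$ gives a point of $B\setminus A$. Hence $b$ is of type III. With two alternatives the model is that of Manski (1987), which falls under Example 1.

\section{The $(1-\alpha)$ level confidence set}\label{S4}

We observe a random sample $(Y_i,X_i)_{i=1}^n$ and fix $\alpha\in(0,1/2)$. For each pair $(M_j,M_k)$ of type I or II, fix $(\ell_{jk},R_{jk})$ as in Lemma \ref{L1}(i), including its last assertion in type I. For pairs of type III, set both to zero. Define
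\[
T(b)\equiv\sup_{\gamma\in\Gamma}\frac1n\sum_{i=1}^n\ell_{J(X_i,b),J(X_i,\gamma)}'Y_i,\qquad
\widehat\Theta\equiv\{b\in\Gamma:T(b)\le c_n\},
\]
where $c_n\equiv C_0\sqrt{(q+\log(1/\alpha))/n}$. No conditional expectation is estimated.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. There is a constant $C_0$, depending only on $K$, $m$ and the polytopes, with the following property. For every $n$, every $\beta\in\Gamma$ and every $P\in\cP(\beta)$, with probability at least $1-\alpha$ both of the following hold:
\begin{enumerate}
\item[(i)] $\Theta(P)\subset\widehat\Theta$;
\item[(ii)] $\widehat\Theta$ excludes every $b$ such that $D_b(P)>2c_n$ and $(M(X,b),M(X,\beta))$ is almost surely of type I.
\end{enumerate}
\end{theorem}

In Examples 1 and 2 the type requirement in (ii) holds for every $b$ and every covariate distribution. The sample size needed to detect a given violation is then at most linear in the number of parameters. This dependence cannot be improved in general, even for testing a single value.

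\begin{proposition}\label{P1}
Consider the first model of Section \ref{S2} with $\tau=1/2$, $G(x,b)=b_0+x'b_1$, $\Gamma=\R^{d+1}$ and $n\ge d\ge3$. There is $c>0$, depending only on $\alpha$, such that for any $b\neq0$ no level $\alpha$ test of $\cP(b)$ has power at least $1-\alpha$ against all $P\in\cP$ that have a covariate density and satisfy $D_b(P)\ge c\sqrt{d/n}$.
\end{proposition}

\section{Minimax rates}\label{S5}

For $s>0$ and $L\ge1$, let $\mathcal S(s,L)$ be the set of distributions with the following two properties. First, $X$ has a density $f$ with $1/L\le f\le L$ on $\cX$. Second, the partial derivatives of $p$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

The minimax separation $\varepsilon_n(b)$ is the infimum of the numbers $\varepsilon>0$ for which some, possibly randomized, test $\phi$ satisfies
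\begin{align*}
E_P\phi&\le\alpha&&\text{for all }P\in\cP(b),\\
E_P\phi&\ge1-\alpha&&\text{for all }P\in\cP\cap\mathcal S(s,L)\text{ with }D_b(P)\ge\varepsilon.
\end{align*}
Lower bounds on $\varepsilon_n(b)$ also apply to any confidence set that covers each point of the identified set with probability at least $1-\alpha$. The following is our main result.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $b\in\Gamma$ and $s>0$. There is $L_0$ such that, for each $L\ge L_0$, the following hold for all large $n$, with positive constants $c$ and $C$ that do not depend on $n$.
\begin{enumerate}
\item[(i)] If $b$ is of type I, then $\varepsilon_n(b)\le Cn^{-1/2}$. Moreover, $\varepsilon_n(b)\ge cn^{-1/2}$ if some attainable pair has $B\not\subset A$ and a strictly positive vector in $A\cap B$.
\item[(ii)] If $b$ is of type II, then
\[
c\,n^{-2s/(4s+d)}\le\varepsilon_n(b)\le C\big(\sqrt{\log n}/n\big)^{2s/(4s+d)}.
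\]
\item[(iii)] If $b$ is of type III, then
\[
c\,(\log n)^{-2}\,n^{-s/(2s+d)}\le\varepsilon_n(b)\le C\,n^{-s/(2s+d)}.
\]
\end{enumerate}
The lower bounds remain valid if $X$ is known to be uniform and the level is required only on $\cP(b)\cap\mathcal S(s,L)$.
\end{theorem}

To understand the theorem, let the choice probability vary at random across small cells of covariates. In type I its mean reveals any violation. In type II the mean can agree with the null, but the first two moments cannot both do so. In type III a null distribution and an alternative can agree in any finite number of moments.

The test for type II requires some care, because a quadratic statistic in $Rp(X)$ is not centered under the null and the regions $S_{jk}(b,\beta)$ are unknown. For each $\gamma$ in a net, we use half of the sample to form an estimate $\widehat u$ of $fRp$, and apply the instrument $|\widehat u|\ell+R'\widehat u$ to the other half. By \eqref{certA}, this instrument is valid whatever the quality of $\widehat u$. By \eqref{certB}, its first term does not reduce the mean of the statistic under the alternative.

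The rates are stated in terms of $D_b$ and do not rule out faster inference under further assumptions, such as those used for point identification. The alternatives that escape detection need not be close to $b$ in parameter space, however. If the pattern $j$ in the attainable pair used for (ii) or (iii) has no zero entry, then $J(x,\widetilde b)=j$ on the cube $Q$ of the proof for all $\widetilde b$ near $b$. A fixed neighborhood of $b$ is then disjoint from the identified sets of these alternatives.

\section{Application of the face condition to continuously varying restrictions}\label{S6}

In many models the restriction depends on the value of the index as well as its sign. Write $M(x,b)=\mathsf M(G(x,b))$, and replace Assumption \ref{A2} by the following.

\begin{assumption}\label{A3}
For every $\zeta>0$, $\R^m$ has a finite partition into sets, each defined by finitely many weak or strict linear inequalities, on each of which any two values of $\mathsf M$ are within Hausdorff distance $\zeta$.
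\end{assumption}

This holds, for example, if $\mathsf M$ extends continuously to $[-\infty,\infty]^m$. Its values need not be polytopes or have a common point. Call a pair $(A,B)$ of compact convex sets \emph{facial} if $A\cap B$ is empty or a face of $B$. Let $\mathcal A(b)$ be the Hausdorff closure of $\{(M(x,b),M(x,\gamma)):x\in\cX,\gamma\in\Gamma\}$. In the next theorem, neither smoothness nor a covariate density is assumed.

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A3} hold.
\begin{enumerate}
\item[(i)] Suppose that $\mathcal A(b)$ is contained in a closed family $\mathcal A$ of facial pairs. For each $\varepsilon>0$ there is $C$, depending only on $(\mathsf M,\mathcal A,\varepsilon)$, such that if $n\ge C(q+\log(1/\alpha))$, then some level $\alpha$ test of $\cP(b)$ has power at least $1-\alpha$ against all $P\in\cP$ with $D_b(P)\ge\varepsilon$.
\item[(ii)] Suppose that $\mathcal A(b)$ contains a pair that is not facial and that $d>2m$. There is $\varepsilon_0>0$ such that, for every $n$ and every level $\alpha$ test $\phi$ of $\cP(b)$,
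\[
\inf\{E_P\phi:P\in\cP,\ D_b(P)\ge\varepsilon_0\}\le\alpha.
\]
\end{enumerate}
\end{theorem}

Let $\Lambda$ be the logistic distribution function. The conditional likelihood restriction of the two period fixed effects logit model is $\mathsf M(u)=\{p\in\Delta:(1-\Lambda(u))p_{01}=\Lambda(u)p_{10}\}$. Two distinct sets of this form, or limits of such sets, meet in the face $\{p_{01}=p_{10}=0\}$, so part (i) applies.

In a logit model whose outcome may be missing for unrestricted reasons, we have instead $\mathsf M(u)=\{p\in\Delta:p_1\le\Lambda(u),\ p_0\le1-\Lambda(u)\}$. For $u\neq v$, the rectangles $\mathsf M(u)$ and $\mathsf M(v)$ have overlapping interiors and neither contains the other. Part (ii) applies when $d\ge3$ and some $\gamma$ gives an index different from that of $b$.

\section{Conclusions}\label{S7}

For the polyhedral models studied here, the way in which the polytopes intersect decides whether inference is subject to the curse of dimensionality. Intersection in faces permits a finite sample confidence set that needs no smoothing. Any other attainable intersection leads to one of two nonparametric rates, even when an exact index characterization of the identified set is available. Small changes in a model, such as measuring one regressor by an interval or adding a third alternative to a panel, can move it from the best case to the worst.

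We have not determined the exact logarithmic factors in Theorem \ref{T3}. Our critical values are conservative, and we have not addressed the cost of searching over $\gamma$. These matters would need attention in applications.

\appendix
\section{Appendix}\label{App}

\subsection{Auxiliary results}

We use the following standard facts.
\begin{itemize}
\item If $B$ is a polytope and $F=\{p\in B:Rp=0\}$ is nonempty, then $\dist(p,F)\le c|Rp|$ on $B$ for some $c$ (Hoffman, 1952).
\item The positivity sets of a $k$ dimensional space of functions have VC dimension at most $k$. A fixed Boolean combination of classes of VC dimension at most $k$ has VC dimension at most a constant times $k$.
\item A class of sets of VC dimension at most $V\ge1$ has $L^1$ covering numbers at most $(C/\eta)^{CV}$ at radius $\eta\le1$ under any probability measure. Its expected uniform empirical deviation is at most $C\sqrt{V/n}$.
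\item A H\"older ball of order $s$ on $\cX$ has uniform $\eta$-nets of log cardinality at most $C\eta^{-d/s}$.
\end{itemize}
For the last three, see van der Vaart and Wellner (1996, Sections 2.6, 2.7 and 2.14). Suprema over $\Gamma$ are universally measurable. We write $P_n$ for the empirical distribution and $\mathbf 1$ for the vector of ones. The constants $c$ and $C$ may change from line to line.

\begin{lemma}\label{L2}
Let Assumption \ref{A1} hold. Let $(U_j)$ be a finite partition of $\R^m$ into sets defined by finitely many linear inequalities, and put $S_{jk}(b,\gamma)=\{x\in\cX:G(x,b)\in U_j,\ G(x,\gamma)\in U_k\}$. There is $C$, depending only on $K$ and the partition, such that for every $P$, with probability at least $1-\alpha$,
\[
\sup_{b,\gamma\in\Gamma}\sum_{j,k}\big|(P_n-P)\big[Y1\{X\in S_{jk}(b,\gamma)\}\big]\big|\le C\sqrt{(q+\log(1/\alpha))/n}.
\]
\end{lemma}

\begin{proof}
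For fixed $(a,a_0)$, the functions $a'G(\cdot,b)+a_0$ lie in a space of dimension at most $q+1$. Hence, for each $j$, $k$ and outcome $y$, the events $\{Y=y,\ X\in S_{jk}(b,\gamma)\}$ form a class of VC dimension at most $Cq$. The supremum thus has mean at most $C\sqrt{q/n}$. Changing one observation changes it by at most $2/n$, so the bounded differences inequality gives the result.
\end{proof}

Call a Borel function $w:\cX\to\R^K$ \emph{valid} at $b$ if $w(x)'p\le0$ for all $x\in\cX$ and all $p\in M(x,b)$.

\begin{lemma}\label{L3}
Let $w_1,\dots,w_N$ be fixed functions that are valid at $b$. The test that rejects if
\begin{equation}\label{test}
\sum_iw_l(X_i)'Y_i>\Big(\log(N/\alpha)\sum_i|w_l(X_i)|^2\Big)^{1/2}\quad\text{for some }l\le N
\end{equation}
has level $\alpha$ on $\cP(b)$.
\end{lemma}

\begin{proof}
Given the covariates, the summands are independent, have nonpositive means, and have ranges of length at most $\sqrt2|w_l(X_i)|$. By Hoeffding's inequality, each of the $N$ events has conditional probability at most $\alpha/N$.
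\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{L1}]
Let $z$ be a relative interior point of $F=A\cap B$.

(i) Let $T_A$ and $T_B$ be the polyhedral cones generated by $A-z$ and $B-z$. Their intersection is the cone generated by $F-z$, which is a linear subspace $V$. Write the polyhedral cone $T=T_B-T_A$ as $\{u:a_i'u\ge0\text{ for all }i\}$, with finitely many $a_i$, and set $\lambda=\sum_ia_i$. Then $\lambda'u\ge0$ on $T$, and any $u\in T$ with $\lambda'u=0$ satisfies $-u\in T$.

Put $\ell_0=\lambda-(\lambda'z)\mathbf 1$, so that $\ell_0'p=\lambda'(p-z)$ on $\Delta$. This function is nonpositive on $A$ and nonnegative on $B$. Let $A_0$ and $B_0$ be its zero sets in $A$ and $B$. Both contain $F$.

If $p\in B_0$, then $z-p\in T$, say $z-p=u-v$ with $u\in T_B$ and $v\in T_A$. Then $v=u+(p-z)\in T_A\cap T_B=V$. Hence $-v\in T_B$, and so $z-p\in T_B$. Thus the segment from $p$ to $z$ extends beyond $z$ within $B_0$. In type I this forces $p\in F$, so that $B_0=F$.

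Likewise, if $p\in A_0$, then $p-z=u-v$ with $u\in T_B$ and $v\in T_A$. Now $u=v+(p-z)\in V$, so $z-p=v-u\in T_A$. Every segment from a point of $A_0$ to $z$ therefore extends beyond $z$ within $A_0$. This means that $z$ is a relative interior point of $A_0$.

Let $R_0$ be the orthogonal projection whose null space is the linear span of $A_0$. If $p\in B$ and $R_0p=0$, then $p\in\aff A_0$, because all points of $\Delta$ have coordinate sum one. Hence $z+t(p-z)\in A_0\cap B\subset F$ for small $t>0$. It follows that $p\in B\cap\aff F=F$. Thus $F=\{p\in B:R_0p=0\}$.

By Hoffman's bound there is $c\ge1$ such that $\dist(p,F)\le c|R_0p|$ on $B$ and
\[
|R_0p|\le\dist(p,A_0)\le-c\,\ell_0'p\quad\text{on }A.
\]
In type I we may also require $\dist(p,F)\le c\,\ell_0'p$ on $B$. Since $\dist(p,A)\le\dist(p,F)$, the choice $R=cR_0$, $\ell=c^2\ell_0$ proves (i).

(ii) In type II there is a segment in $B$, not contained in $F$, whose relative interior contains a point $p_0\in F$. It contains no other point of $F$, since it would otherwise lie in $B\cap\aff F=F$. Let $\delta$ be a short nonzero vector along this segment.

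In type III take $p_1\in(B\cap\aff F)\setminus F$, and let $p_0$ be the last point of $F$ on the segment from $z$ to $p_1$. Then $p_0\ne p_1$, and $p_0\neq z$ because $z$ is a relative interior point. Let $\delta$ be a small positive multiple of $p_1-z$. Then $p_0+t\delta\in F$ for $-1\le t\le0$.

In both cases $p_0+t\delta$ is in $B$ for $|t|\le1$ and outside $A$ for $0<t\le1$. One of the finitely many inequalities defining $A$ must therefore bind at $p_0$ and be violated in the direction $\delta$. This gives the linear bound in \eqref{seg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
In (i) and (ii), $M(X,b)$ is a function of the conditioning variables and takes finitely many closed convex values. The displayed conditions thus follow from $b\in\Theta(P)$ by iterated expectations.

For the converses, let $P\in\cP(\beta)$ and take $\gamma=\beta$. Since $X$ has a density, the pair $(M(X,b),M(X,\beta))$ is almost surely attainable. Let $\ell(X)$ and $R(X)$ be the corresponding objects from Lemma \ref{L1}(i). They are functions of $G(X,b)$ and $G(X,\beta)$. In case (i),
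\[
D_b(P)\le E[\ell(X)'p(X)]=E\big[\ell(X)'E(Y|G(X,b),G(X,\beta))\big]\le0.
\]
In case (ii), the displayed conditional expectation lies in $M(X,b)\cap M(X,\beta)$, where $R(X)$ vanishes by \eqref{certA} and \eqref{certB}. Hence $E[R(X)p(X)\exp(\mathrm i\,a'X)]=0$ for every $a$. Uniqueness of Fourier transforms gives $R(X)p(X)=0$ almost surely, and \eqref{certB} gives $D_b(P)=0$.

For (iii), take an attainable pair $(A,B)=(M_j,M_k)$ of type III, with associated $\gamma$, and take $p_0$ and $\delta$ from Lemma \ref{L1}(ii). The set $S_{jk}(b,\gamma)$ is convex and has positive measure, so it contains a closed ball with some center $x_0$ and radius $3\rho$. Choose infinitely differentiable functions $\chi,\psi:\R^d\to[0,1]$ as follows. The function $\chi$ equals one within distance $2\rho$ of $x_0$ and zero beyond distance $3\rho$. The function $\psi$ equals one at $x_0$ and zero beyond distance $\rho/2$. Let $X$ be uniform and
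\[
p(x)=(1-\chi(x))p^*+\chi(x)\big[p_0+(\psi(x)-1/2)\delta\big].
\]
Then $p(x)\in M(x,\gamma)$ everywhere, and $p(x)\in M(x,b)$ wherever $\psi(x)=0$. Near $x_0$ we have $p(x)\notin A$, so $b\notin\Theta(P)$.

If $\Pi$ has fewer than $d-m$ rows, there is a direction along which both $G(\cdot,b)$ and $x\mapsto\Pi x$ are constant. Conditional on the line in this direction that contains it, $X$ is uniform on a chord of $\cX$, along which $M(x,b)$ is constant. By iterated expectations, it suffices to show that the average of $p$ on each such chord lies in $M(x,b)$.

This is clear if $\psi$ vanishes on the chord. Otherwise $M(x,b)=A$ on the chord, and the part of the chord within distance $2\rho$ of $x_0$ has length greater than $3\rho$. The integral of $\psi$ on this part is at most $\rho$. The average of $p$ on it is therefore $p_0+t\delta$ with $-1/2\le t\le-1/6$, which lies in $A$. On the rest of the chord $p(x)\in A$. Convexity completes the proof.
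\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $w_{b,\gamma}(x)=\ell_{J(x,b),J(x,\gamma)}$. Apply Lemma \ref{L2} to the partition of $\R^m$ by sign patterns. For a suitable $C_0$, with probability at least $1-\alpha$,
\[
\sup_{b,\gamma}\big|(P_n-P)[w_{b,\gamma}(X)'Y]\big|\le c_n.
\]
Work on this event. If $b\in\Theta(P)$, then \eqref{certA} gives $E[w_{b,\gamma}(X)'Y]\le0$ for all $\gamma$, so $T(b)\le c_n$. If $b$ is as in (ii), then Lemma \ref{L1}(i) gives $E[w_{b,\beta}(X)'Y]\ge D_b(P)>2c_n$, so $T(b)>c_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
We make the choice probability uncorrelated with the true index, a device used for computational lower bounds by Diakonikolas et al.\ (2022). Code the outcome as zero or one in this proof. By symmetry, assume that $G(\cdot,b)>0$ on an open subset of $\cX$. After an affine change of covariates, we may use any bounded design and assume that $G(\cdot,b)>0$ on its support.

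Let $N=\lfloor d/3\rfloor$. Let $Z_1,Z_2,Z_3$ be independent and uniform on the $2N$ signed unit vectors of $\R^N$. Let $X$ be $(Z_1,Z_2,Z_3)$, padded with zeros, plus independent noise that is uniform on $[-1/(4d),1/(4d)]^d$. Each $Z_r$ is a function of $X$. For $v=(v_1,v_2,v_3)\in\{-1,1\}^{3N}$, the variables $\sigma_r=v_r'Z_r$ are independent uniform signs.

Let $\Phi_v$ equal $-4$ if $\sum_r\sigma_r=-3$, equal $4$ if $\sum_r\sigma_r=-1$, and equal zero otherwise. Then $E\Phi_v=1$, $E\Phi_v^2=8$ and $E\Phi_v\sigma_r=0$. Hence
\[
\Phi_v-1=\sum_{I\subset\{1,2,3\},\,|I|\ge2}a_I\prod_{r\in I}\sigma_r,\qquad\sum_Ia_I^2=7.
\]
For $0<\eta\le1/4$, define $P_v$ by $\pi=(1+\eta\Phi_v)/2$ and $P_0\in\cP(b)$ by $\pi=(1+\eta)/2$. The distribution $P_v$ satisfies the model with index $2+v'X$, where $v$ is padded with zeros, and $D_b(P_v)\ge\eta/4$.

For two sign vectors $v$ and $\widetilde v$, put $\rho_r=v_r'\widetilde v_r/N$. Then
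\[
0\le E_0\Big[\frac{dP_v}{dP_0}\frac{dP_{\widetilde v}}{dP_0}\Big]
=1+\frac{\eta^2}{1-\eta^2}\sum_Ia_I^2\prod_{r\in I}\rho_r\le1+4\eta^2\sum_r\rho_r^2.
\]
If $v$ and $\widetilde v$ are independent and uniform, the variables $\sqrt N\rho_r$ are independent and sub-Gaussian with unit variance factor. For $8n\eta^2<N$, the $\chi^2$ divergence of the uniform mixture of the $P_v^n$ from $P_0^n$ is thus at most $(1-8n\eta^2/N)^{-3/2}-1$. Take $\eta$ to be a small multiple of $\sqrt{N/n}$. The total variation distance is then below $1-2\alpha$, so the average power of a level $\alpha$ test is below $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}: upper bounds]
For type I the bound follows from Theorem \ref{T2}, because $(M(X,b),M(X,\beta))$ is almost surely attainable when $X$ has a density.

\emph{Type III.} Let $\eta=n^{-s/(2s+d)}$, and take a uniform $\eta$-net of the H\"older ball with log cardinality at most $C\eta^{-d/s}=Cn\eta^2$. For $v$ in the net, let $z(x)$ be the projection of $v(x)$ on $M(x,b)$. Let $u(x)$ be the unit vector in the direction $v(x)-z(x)$, or zero if these points coincide. The function $w_v=u-(u'z)\mathbf 1$ is valid at $b$ and bounded by $1+\sqrt K$. If $\sup_x|v(x)-p(x)|\le\eta$, then
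\[
w_v(x)'p(x)=u(x)'(p(x)-z(x))\ge\dist(p(x),M(x,b))-2\eta.
\]
Apply Lemma \ref{L3} to these functions. After division by $n$, the right side of \eqref{test} is at most $C\eta$. For the $v$ just considered, the left side has mean at least $D_b(P)-2\eta$ and variance at most $C/n$. By Chebyshev's inequality, the power is at least $1-\alpha$ when $D_b(P)$ exceeds a large multiple of $\eta$.

\emph{Type II, construction of the test.} For convenience let the sample size be $2n$. Choose $h\asymp(\sqrt{\log n}/n)^{2/(4s+d)}$ with $1/h$ an integer, and partition $\cX$ into cubes of side $h$. The VC covering bound, applied to the $2m$ classes $\{G_r(\cdot,\gamma)>0\}$ and $\{G_r(\cdot,\gamma)<0\}$, gives a set $\Gamma_n\subset\Gamma$ with at most $n^C$ elements and the following property. For each $\beta\in\Gamma$ there is $\gamma\in\Gamma_n$ such that
\begin{equation}\label{net}
\{x\in\cX:J(x,\gamma)\ne J(x,\beta)\}\text{ has Lebesgue measure at most }n^{-2}.
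\end{equation}

For $\gamma\in\Gamma_n$, let $\ell_\gamma(x)$ and $R_\gamma(x)$ denote $\ell_{jk}$ and $R_{jk}$ at $(j,k)=(J(x,b),J(x,\gamma))$. Let $\mathcal V_\gamma$ be the space of functions that are polynomials of degree less than $\lceil s\rceil$ on each intersection of a cube with a set $S_{jk}(b,\gamma)$. Its dimension is at most $Ch^{-d}$. Let $(\varphi_r)$ be an orthonormal basis of this space in $L^2(\cX)$ with Lebesgue measure. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\cX)$, also for vector valued functions. Define
\[
\widehat u_\gamma(x)=\sum_r\varphi_r(x)\,\frac1n\sum_{i=1}^n\varphi_r(X_i)R_\gamma(X_i)Y_i,\qquad
\widehat w_\gamma=|\widehat u_\gamma|\,\ell_\gamma+R_\gamma'\widehat u_\gamma.
\]
For $p\in M(x,b)$, \eqref{certA} gives $\widehat w_\gamma'p\le|\widehat u_\gamma|(\ell_\gamma'p+|R_\gamma p|)\le0$. Apply the test \eqref{test} to observations $n+1,\dots,2n$ with the functions $\widehat w_\gamma$, $\gamma\in\Gamma_n$. By Lemma \ref{L3}, conditional on the first half, it has level $\alpha$.

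\emph{Type II, size of the signal.} Let $P\in\cP(\beta)\cap\mathcal S(s,L)$ have $D_b(P)\ge C_1h^s$, where $C_1$ is large. The constants below do not depend on $C_1$ or $P$. Choose $\gamma$ as in \eqref{net} and drop it from the subscripts. Replace $p$ by $p^*$ on the set in \eqref{net}, and call the resulting function and distribution $\widetilde p$ and $\widetilde P$. Then $\widetilde P\in\cP(\gamma)$ and $D_b(\widetilde P)\ge C_1h^s/2$ for large $n$. The two distributions of the sample differ by at most $2L/n$ in total variation. It therefore suffices to show that the power under $\widetilde P$ is at least $1-\alpha/2$.

Put $e=R\widetilde p$ and $g=fe$. For almost every $x$ the pair $(M(x,b),M(x,\gamma))$ is of type I or II. Hence \eqref{certB} gives $\ell'\widetilde p\ge0$ almost everywhere and $\|e\|\ge C_1h^s/(2L)$. Multiplying the Taylor polynomials of $p$ on the cubes by $R$, we obtain a function $v$ with components in $\mathcal V_\gamma$ such that
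\[
\|e-v\|\le C(h^s+n^{-1})\le\|e\|/(2L^2),
\]
provided that $C_1$ is large. It follows that $\|v\|\le2\|e\|$ and
\[
\langle g,v\rangle\ge\|e\|^2/L-L\|e\|\,\|e-v\|\ge\|e\|^2/(2L).
\]
Let $\bar g$ be the componentwise projection of $g$ on $\mathcal V_\gamma$. Then
\begin{equation}\label{signal}
\eta\equiv\|\bar g\|\ge\langle g,v\rangle/\|v\|\ge C_1h^s/(8L^2).
\end{equation}

\emph{Type II, power.} Put $\sigma^2=\eta^2+h^{-d}/n$. Each coefficient of $\widehat u$ is unbiased for the corresponding coefficient of $\bar g$ and has variance at most $C/n$. Hence $E\|\widehat u\|^2\le C\sigma^2$. Also,
\[
\langle\widehat u,g\rangle=\frac1n\sum_{i=1}^n\bar g(X_i)'R(X_i)Y_i
\]
has mean $\eta^2$ and variance at most $C\eta^2/n$. Given the first half, for $i>n$, the mean of $\widehat w(X_i)'Y_i$ is at least $\langle\widehat u,g\rangle$, and the mean of $|\widehat w(X_i)|^2$ is at most $C\|\widehat u\|^2$. By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha/2$,
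\[
\frac1n\sum_{i>n}\widehat w(X_i)'Y_i\ge\eta^2-\frac{C\sigma}{\sqrt n},\qquad
\frac1n\sum_{i>n}|\widehat w(X_i)|^2\le C\sigma^2.
\]
On this event the test rejects if $\eta^2>C\sigma\sqrt{\log n/n}$. For this it is enough that
\[
\eta\ge C\sqrt{\log n/n}\quad\text{and}\quad\eta^2\ge Ch^{-d/2}\sqrt{\log n}/n
\]
with a larger $C$. We have $\sqrt{\log n/n}=o(h^s)$ and $h^{-d/2}\sqrt{\log n}/n\asymp h^{2s}$. Both requirements thus follow from \eqref{signal} when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}: lower bounds]
\emph{A common construction.} For (ii) and (iii), take an attainable pair $(A,B)=(M_j,M_k)$ of the same type as $b$, with associated $\gamma$, and take $p_0$ and $\delta$ from Lemma \ref{L1}(ii). Let $Q$ be a closed cube in the interior of $S_{jk}(b,\gamma)$. Let $\chi:\cX\to[0,1]$ be infinitely differentiable, equal to one on $Q$, and compactly supported in that interior.

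Divide $Q$ into cubes $Q_1,\dots,Q_N$ of side $h$, so that $ch^{-d}\le N\le h^{-d}$. Fix a nonzero infinitely differentiable function with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\psi_l$ be its copy with the argument rescaled to $Q_l$. For $t\in[-1,1]^N$, let $P_t$ have uniform $X$ and choice probabilities
\[
p(x;t)=p^*+\chi(x)(p_0-p^*)+h^s\sum_{l=1}^Nt_l\psi_l(x)\,\delta.
\]
These functions lie in a H\"older ball whose radius $L_0\ge1$ does not depend on $h$ or $t$. By \eqref{seg}, $P_t\in\cP(\gamma)$ and
\begin{equation}\label{viol}
D_b(P_t)\ge c\,h^sN^{-1}\sum_l\max(t_l,0).
\end{equation}
Moreover $P_0\in\cP(b)$, and in type III $P_t\in\cP(b)$ for all $t\in[-1,0]^N$.

Replace the sample size by an independent Poisson variable with mean $2n$. A test based on $n$ observations can still be applied, except on an event of probability $o(1)$. To prove $\varepsilon_n(b)\ge\varepsilon$ for large $n$, it thus suffices to find two priors on $t$ with three properties. The first prior is supported on the null. The second gives probability $1-o(1)$ to $\{D_b(P_t)\ge\varepsilon\}$. The two mixtures of the Poisson sample are within total variation distance $(1-2\alpha)/2$.

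Let $\xi(Y)=\delta'Y/p_0'Y$, with $0/0=0$. Since $p_0\pm\delta\in\Delta$, we have $|\xi|\le1$ and $E_0(\xi|X)=0$ on $Q$. The likelihood ratio of $P_t$ to $P_0$ for the Poisson sample is $\prod_l\mathcal L_l(t_l)$, where
\[
\mathcal L_l(u)=\prod_{i:X_i\in Q_l}\big(1+uh^s\psi_l(X_i)\xi(Y_i)\big).
\]
Under $P_0$ these factors are independent across $l$. The exponential formula for Poisson processes gives
\begin{equation}\label{pois}
E_0[\mathcal L_l(u)\mathcal L_l(v)]=e^{\kappa uv}\quad\text{for some }0\le\kappa\le2nh^{2s+d}.
\end{equation}

\emph{Type II.} Compare $t=0$ with independent uniform signs $t_l$. By \eqref{pois}, the $\chi^2$ divergence is
\[
(\cosh\kappa)^N-1\le\exp(N\kappa^2/2)-1\le\exp(2n^2h^{4s+d})-1.
\]
This is as small as required when $h$ is a small multiple of $n^{-2/(4s+d)}$. By \eqref{viol} and the law of large numbers, $D_b(P_t)\ge ch^s$ with prior probability $1-o(1)$.

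\emph{Type III.} We match moments, as in Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002). Let $k=\lceil\log n\rceil$ and $u_*=k^{-2}$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and let $u_0<\dots<u_k$ be the points of $[-1,0]$ where $\mathsf T_k(1+2u_i)=(-1)^{k-i}$. Lagrange interpolation gives weights $\lambda_i$, of sign $(-1)^{k-i}$, such that $u_*^r=\sum_i\lambda_iu_i^r$ for $r=0,\dots,k$. Therefore
\[
\sum_i|\lambda_i|=\mathsf T_k(1+2k^{-2})\le\mathsf T_k(\cosh(2/k))=\cosh2<4.
\]
Let $Z$ be the sum of the positive weights, so that $1\le Z<4$. Let $\mu$ put mass $\lambda_i/Z$ at each $u_i$ with $\lambda_i>0$. Let $\nu$ put mass $|\lambda_i|/Z$ at each $u_i$ with $\lambda_i<0$ and mass $1/Z$ at $u_*$. These are probability measures on $[-1,1]$ whose moments $\mu_r$ and $\nu_r$ agree for $r\le k$.

Use the priors $\mu^N$ and $\nu^N$, the first of which is supported on the null. Choose $h\asymp n^{-1/(2s+d)}$ so that $\kappa\le1$. By \eqref{pois},
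\[
E_0\Big(\int\mathcal L_l\,d\mu-\int\mathcal L_l\,d\nu\Big)^2=\sum_{r>k}\frac{\kappa^r(\mu_r-\nu_r)^2}{r!}\le\frac4{k!}.
\]
Both mixtures are products over the cubes and agree outside $Q$. Their total variation distance is thus at most $N/\sqrt{k!}$, which tends to zero because $N\le Cn$. Since $\nu(\{u_*\})>1/4$, \eqref{viol} gives $D_b(P_t)\ge ch^sk^{-2}$ with probability $1-o(1)$ under $\nu^N$.

\emph{Type I.} Take the attainable pair in the statement. Join a strictly positive point of $A\cap B$ to a point $p_1\in B\setminus A$, and let $p_0$ be the last point of $A$ on this segment. Then $p_0$ is strictly positive. With $\delta=p_1-p_0$, we have $p_0+t\delta\in B$ and $\dist(p_0+t\delta,A)\ge ct$ for $0\le t\le1$, as in Lemma \ref{L1}(ii). Take $Q$ and $\chi$ as above, and a single bump $\psi$ on $Q$. Compare $p^*+\chi(p_0-p^*)$ with the same function plus $an^{-1/2}\psi\delta$. The violation is at least $can^{-1/2}$, and the $\chi^2$ divergence between the samples is at most $(1+Ca^2/n)^n-1$. A small $a>0$ gives the bound.
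\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(i) We may take $\varepsilon\le1$. We first claim that there is $\eta\in(0,1]$, depending only on $(\mathcal A,\varepsilon)$, with the following property. If $(A,B)\in\mathcal A$ and $\nu$ is a probability measure on $\Delta$ with mean $\bar p$ that is supported within distance $\eta$ of $B$, then
\begin{equation}\label{mod}
\int\dist(p,A)\,d\nu(p)\le\varepsilon/4+(2/\eta)\dist(\bar p,A).
\end{equation}
Suppose not, and take counterexamples with $\eta\to0$. The left side is less than 2, so $\dist(\bar p,A)\to0$ along this sequence. By compactness in the Hausdorff metric and the weak topology, a subsequence converges to a facial pair $(A,B)$ and a measure $\nu$ on $B$ with mean in $A\cap B$ and $\int\dist(p,A)\,d\nu\ge\varepsilon/4$. The mean of $\nu$ is a relative interior point of the convex hull of its support. The face $A\cap B$ must then contain this support, which is a contradiction.

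Put $\zeta=\eta\varepsilon/16$. Take the partition $(U_j)$ of Assumption \ref{A3}, let $M_j$ be one value of $\mathsf M$ on $U_j$, and define $S_{jk}(b,\gamma)$ as in Lemma \ref{L2}. Set
\[
W_\gamma(P)=\sum_{j,k}\dist\Big(E_P\big[Y1\{X\in S_{jk}(b,\gamma)\}\big],\ P\big(X\in S_{jk}(b,\gamma)\big)M_j\Big).
\]
If $P\in\cP(b)$, convexity of the distance gives $W_\gamma(P)\le\zeta$ for all $\gamma$.

Now let $P\in\cP(\beta)$. In each set $S_{jk}(b,\beta)$ of positive probability choose a point $x$. Apply \eqref{mod} to the pair $(M(x,b),M(x,\beta))$ and the conditional distribution of $p(X)$ on that set, and average over the sets. This gives
\[
D_b(P)\le\zeta+\varepsilon/4+(2/\eta)\big(W_\beta(P)+\zeta\big).
\]
Hence $D_b(P)\ge\varepsilon$ implies $W_\beta(P)\ge3\zeta$. By Lemma \ref{L2}, $\sup_\gamma|W_\gamma(P_n)-W_\gamma(P)|<\zeta$ with probability at least $1-\alpha$ when $n\ge C(q+\log(1/\alpha))$. The test that rejects if $\sup_\gamma W_\gamma(P_n)>2\zeta$ therefore has the stated properties.

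(ii) Let $(A,B)\in\mathcal A(b)$ not be facial. Some segment in $B$ has a relative interior point in $A$ and an endpoint outside $A$. Take a short subsegment centered at the point of $A$ on this segment that is nearest to that endpoint. This gives $p_+,p_-\in B$ with midpoint $p_0\in A$ and $\dist(p_+,A)\equiv4\varepsilon_0>0$.

Choose pairs $(A_r,B_r)=(M(x_r,b),M(x_r,\gamma_r))$ converging to $(A,B)$. Choose $p_\pm^r\in B_r$ and $p_0^r\in A_r$ converging to $p_\pm$ and $p_0$. Since $d>2m$, there is a segment in $\cX$ through $x_r$ on which $G(\cdot,b)$ and $G(\cdot,\gamma_r)$ are constant. Let $X$ be uniform on it. The constant choice probability $p_0^r$ gives a member of $\cP(b)$.

Divide the segment into $2N$ equal pieces and group them into $N$ pairs. In each pair, use an independent fair coin to assign $p_+^r$ to one piece and $p_-^r$ to the other. For large $r$, every resulting distribution belongs to $\cP(\gamma_r)$ and has $D_b\ge\varepsilon_0$. With probability at least $1-n^2/N$, no two observations fall in the same pair. Given such covariates, the outcomes under the mixture are independent with common mean $(p_+^r+p_-^r)/2$. The average power of a level $\alpha$ test is consequently at most
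\[
\alpha+n^2/N+n\sqrt K\,\big|(p_+^r+p_-^r)/2-p_0^r\big|.
\]
Letting $N$ and $r$ tend to infinity proves the result.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, D. W. K., and X. Shi (2013): ``Inference based on conditional moment inequalities,'' \emph{Econometrica}, 81, 609--666.

Armstrong, T. B. (2015): ``Asymptotically exact inference in conditional moment inequality models,'' \emph{Journal of Econometrics}, 186, 51--65.

Bierens, H. J. (1982): ``Consistent model specification tests,'' \emph{Journal of Econometrics}, 20, 105--134.

Chen, L.-Y., and S. Lee (2019): ``Breaking the curse of dimensionality in conditional moment inequalities for discrete choice models,'' \emph{Journal of Econometrics}, 210, 482--497.

Chernozhukov, V., S. Lee, and A. M. Rosen (2013): ``Intersection bounds: Estimation and inference,'' \emph{Econometrica}, 81, 667--737.

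Chetverikov, D. (2018): ``Adaptive tests of conditional moment inequalities,'' \emph{Econometric Theory}, 34, 186--227.

Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2022): ``Learning general halfspaces with general Massart noise under the Gaussian distribution,'' \emph{Proceedings of STOC}; arXiv:2108.08767.

Guerre, E., and P. Lavergne (2002): ``Optimal minimax rates for nonparametric specification testing in regression models,'' \emph{Econometric Theory}, 18, 1139--1171.

Hoffman, A. J. (1952): ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.

Ingster, Y. I. (1993): ``Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III,'' \emph{Mathematical Methods of Statistics}, 2.

Juditsky, A., and A. Nemirovski (2002): ``On nonparametric tests of positivity/monotonicity/convexity,'' \emph{Annals of Statistics}, 30, 498--527.

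Kaido, H., and Y. Zhang (2025): ``Universal inference for incomplete discrete choice models,'' arXiv:2501.17973.

Lavergne, P., and V. Patilea (2008): ``Breaking the curse of dimensionality in nonparametric testing,'' \emph{Journal of Econometrics}, 143, 103--122.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.

Manski, C. F. (1987): ``Semiparametric analysis of random effects linear models from binary panel data,'' \emph{Econometrica}, 55, 357--362.

Manski, C. F., and E. Tamer (2002): ``Inference on regressions with interval data on a regressor or outcome,'' \emph{Econometrica}, 70, 519--546.

Mbakop, E. (2023): ``Identification in some discrete choice models: A computational approach,'' arXiv:2305.15691.

Pakes, A., and J. Porter (2024): ``Moment inequalities for multinomial choice with fixed effects,'' \emph{Quantitative Economics}, 15, 1--25.

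Rosen, A. M., and T. Ura (2025): ``Finite sample inference for the maximum score estimand,'' \emph{Review of Economic Studies}; arXiv:1903.01511.

van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}. Springer.

Wei, Y., M. J. Wainwright, and A. Guntuboyina (2019): ``The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii,'' \emph{Annals of Statistics}, 47, 994--1024.

\endgroup
\end{document}
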